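# A Short Analysis of Local Search for the Ridesharing with Profit Constraint Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the ridesharing with profit constraint (RPC) problem, an operator serves as many passengers as possible while earning a given total profit. Gu and Liang proposed a local search algorithm, LS2, for the case of non-negative profits and at most $\lambda\ge2$ passengers per vehicle. Their main theorem states that LS2 is $\frac{2}{3\lambda}$-approximate when the profit target lies in a specified range below the profit of a greedy solution. For that range, we prove this ratio by a short counting argument whenever LS2 performs at least one augmentation. When it performs none, the stated ratio can fail for every $\lambda\ge2$, although by less than one passenger. One extra exchange of bounded size repairs this case. The result is a polynomial-time $\frac{2}{3\lambda}$-approximation on the whole stated range, and on a wider range if $\lambda\ge4$.

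## 1 Introduction

A ridesharing operator wants to carry many passengers and also to earn enough for its drivers. Gu and Liang [5] combined these goals in the RPC problem, which asks for a hypergraph matching that covers the most passengers subject to a lower bound on its weight. They considered two variants. In RPC1, each vehicle carries one passenger. In RPC+, a vehicle carries up to $\lambda$ passengers and only matches of non-negative profit may be used.

Their main theorem [5, Theorem 4.2] concerns RPC+. Algorithm LS2 computes a greedy matching $M'$ and then tries to replace each member of the set $A$ of one-passenger edges of $M'$. The theorem states that $M'$ is $\frac1{2\lambda}$-approximate for every target $0\le c\le w(M')$, and that the output is $\frac2{3\lambda}$-approximate if $\lambda\ge2$ and
$$0\le c\le w(M'\setminus A)+\frac{2\,w(A)}{\lambda+1}. \tag{1.1}$$

The only earlier analysis of LS2 that we know is in [5], which we cite in its October 2023 arXiv version. The algorithm follows local search methods for weighted set packing [3, 4], which have no side constraint. Matching under a budget constraint has been studied for graphs [2]. Our analysis uses the bipartite conflict graph of two solutions, a standard tool in set packing [6, 7].

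We keep the overall plan of [5]: compare $M'$ with an optimal solution component by component, isolate a set $Q$ of bad one-passenger edges, and show that LS2 gains $|Q|/3$ passengers. The notion of a blocked edge and the use of the sorted order of $A$ also come from [5]. Two things make our proof simpler. A single inequality, valid for every connected component, replaces the classification of components into four types. The profit constraint is handled by looking only at the first iteration in which it can matter. No result of [5] is assumed.

Our contributions are the following.

1. We give short proofs of the ratio $\frac1{2\lambda}$ for $0\le c\le w(M')$, and of the ratio $\frac2{3\lambda}$ for $\lambda\ge2$ under (1.1) whenever LS2 performs an augmentation.
2. We show that this last proviso cannot be dropped. For each $\lambda\ge2$, LS2 has ratio $\frac3{5\lambda}$ on an instance satisfying (1.1). **Thus the second claim of [5, Theorem 4.2] is false as literally stated.**
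3. We add one polynomial-time step, used only when LS2 leaves $M'$ unchanged. With it, the ratio $\frac2{3\lambda}$ holds with no additive loss for every $\lambda\ge2$ and every instance satisfying (1.1).

Section 2 fixes notation. Section 3, which is independent of the main theorem, shortens two arguments of [5] for RPC1. Section 4 contains the three results above, and Section 5 concludes.

## 2 Preliminaries

An instance consists of a hypergraph $H$, integer edge weights (profits) $w$, and a target $c$. The vertices are drivers and passengers. Each edge contains exactly one driver and between $1$ and $\lambda$ passengers. Two edges *meet* if they share a vertex, and a *matching* is a set of pairwise disjoint edges. For a set $X$ of edges, $w(X)$ is its total weight, $R(X)$ is the set of passengers it covers, and $p(X)=|R(X)|$.

The RPC problem asks for a matching $M$ with $w(M)\ge c$ that maximizes $p(M)$. RPC1 is the case $\lambda=1$, where $H$ is a bipartite graph. Let $H^+$ consist of the edges of non-negative weight. RPC+ is the RPC problem on $H^+$, and we call a matching in $H^+$ *feasible* if its weight is at least $c$. In either variant, $M^*$ denotes an optimal solution.

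## 3 RPC1 variant

Let $W(y)$ be the maximum weight of a matching with $y$ edges. The stopping rule of the exact algorithm in [5] relies on the fact that $W$ never increases after it has decreased [5, Lemma 3.1]. This follows from the classical concavity of $W$ (compare [1]), whose proof we recall.

**Lemma 3.1.** *If $\lambda=1$, $y\ge1$ and $H$ has a matching with $y+1$ edges, then $W(y-1)+W(y+1)\le2W(y)$.*

*Proof.* Take maximum weight matchings of sizes $y-1$ and $y+1$. Some component of their symmetric difference is a path with one more edge of the second than of the first. Exchanging the edges along this path gives two matchings of size $y$ with the same total weight. ∎

Algorithm **Greedy** of [5] starts from a maximum weight matching $M'$. As in [5, Property 3.3], $M'$ is taken to be maximal in $H^+$. Greedy repeatedly finds a heaviest edge disjoint from the current matching and adds it. It stops when there is no such edge or when adding it would take the weight below $c$.

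**Theorem 3.1** ([5, Theorem 3.3]). *If $\lambda=1$ and $c\le w(M')$, the output $M$ of Greedy satisfies $|M|\ge|M^*|/2$.*

*Proof.* Let Greedy add $e_1,\dots,e_s$, and suppose $|M^*|>2|M'|+2s$. Let $f_1,\dots,f_t$ be the edges of $M^*$ disjoint from $M'$, heaviest first. Their weights are negative. Since any edge meets at most two edges of $M^*$, we have $t\ge2s+1$.

For $i\le s+1$, one of $f_1,\dots,f_{2i-1}$ avoids $e_1,\dots,e_{i-1}$. So Greedy finds an $i$-th candidate $e_i$, and $w(e_i)\ge w(f_{2i-1})$. Since $M'$ has maximum weight,
$$w(M)+w(e_{s+1})\ge w(M')+\sum_{i=1}^t w(f_i)\ge w(M^*)\ge c.$$
Hence Greedy would have added $e_{s+1}$, a contradiction. ∎

## 4 RPC+ variant

In this section, all edges belong to $H^+$.

### 4.1 Algorithm

Steps 1 and 2 below form Algorithm **LS2** of [5]. We write **LS2R** for LS2 followed by the repair in Step 3. Ties are broken arbitrarily.

1. Starting from $M'=\emptyset$, repeatedly add a heaviest edge disjoint from $M'$, until $M'$ is maximal. The target is required to satisfy $0\le c\le w(M')$.

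2. List the one-passenger edges of $M'$ as $A=\{a_1,\dots,a_q\}$, with $w(a_1)\le\dots\le w(a_q)$, and process them in this order. Let $M_i$ be the matching at the start of iteration $i$, so $M_1=M'$. An *improvement* of $a_i$ is a set $\delta$ of at most two other edges, each meeting $a_i$, such that $p(\delta)\ge2$ and $(M_i\setminus\{a_i\})\cup\delta$ is a feasible matching.
   - If $\lambda=2$, choose an improvement with $p(\delta)=4$.
   - If $\lambda\ge3$, choose an improvement that maximizes $|R(\delta)\setminus R(M_i)|$.

   If such a $\delta$ exists, replace $a_i$ by $\delta$. This is an *augmentation*, and its *gain* is $p(\delta)-1$. Let $M$ be the matching after the last iteration.

3. If Step 2 made an augmentation, output $M$. Otherwise, for each matching $X$ with at most four edges, form $M'[X]$ from $M'$ by deleting the edges that meet $X$ and adding $X$. Output a feasible $M'[X]$ with more passengers than $M'$ if there is one, and output $M'$ if not.

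Both algorithms return feasible matchings. Step 3 examines $O(|E(H^+)|^4)$ sets, so both run in time polynomial in the size of $H$. The following example shows that LS2 needs a repair.

**Proposition 4.1.** *For every $\lambda\ge2$, there is an instance satisfying (1.1) on which LS2 has ratio $\frac3{5\lambda}<\frac2{3\lambda}$.*

*Proof.* Take disjoint edges $a$ and $b$, with one and two passengers respectively, each of weight $\lambda+1$. For each of the five vertices $v\in a\cup b$, add an edge $e_v$ with one driver and $\lambda$ passengers, consisting of $v$ and new vertices. Give $e_v$ weight $0$ if $v\in a$ and weight $\lambda$ if $v\in b$. Set $c=\lambda+3$.

Step 1 gives $M'=\{a,b\}$, so $A=\{a\}$ and $c$ equals the upper bound in (1.1). Replacing $a$ would leave weight $\lambda+1<c$. Hence LS2 returns $M'$ and serves $3$ passengers. The five edges $e_v$ form a matching of weight $3\lambda\ge c$ that serves all $5\lambda$ passengers. ∎

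In this example $|A|=|Q|=1$, in the notation of [5]. The proofs of [5, Lemmas 4.3 and 4.4] use the inequalities $\lfloor\lceil|A|/3\rceil/3\rfloor\ge\lceil|Q|/9\rceil$ and $\lfloor\lceil2|Q|/3\rceil/2\rfloor\ge\lceil|Q|/3\rceil$, and both fail here.

### 4.2 Analysis of LS2

Let $F$ be the bipartite graph whose two classes of nodes are $M'$ and $M^*$, with a *link* between two nodes of different classes if they meet. An edge lying in both matchings appears once in each class. For a connected component $C$ of $F$, let $C'\subseteq M'$ and $C^*\subseteq M^*$ be its two sides. Since $M'$ is maximal, $C'\ne\emptyset$, and so $p(C')\ge1$.

**Lemma 4.1.** *Every component $C$ satisfies $|C^*|\le p(C')+1$.*

*Proof.* Being connected, $C$ has at least $|C'|+|C^*|-1$ links. Each link arises from one of the $|C'|+p(C')$ vertices covered by $C'$. Each such vertex gives at most one link, because $M'$ and $M^*$ are matchings. Hence $|C'|+|C^*|-1\le|C'|+p(C')$. ∎

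It follows that $p(C^*)\le\lambda(p(C')+1)\le2\lambda\,p(C')$. Summing over the components gives, for every $\lambda\ge1$,
$$p(M^*)\le2\lambda\,p(M'). \tag{4.1}$$

For the better ratio we make the following assumption.

**Assumption 4.1.** We have $\lambda\ge2$ and $0\le c\le w(M')-\theta\,w(A)$, where $\theta=\frac13$ if $\lambda=2$ and $\theta=\frac12$ if $\lambda\ge3$.

The upper bound in (1.1) equals $w(M')-\frac{\lambda-1}{\lambda+1}w(A)$. So Assumption 4.1 coincides with (1.1) for $\lambda\in\{2,3\}$ and is weaker for $\lambda\ge4$.

Define the *excess* of a component as $x(C)=p(C^*)-\frac{3\lambda}2p(C')$. By Lemma 4.1,
$$x(C)\le\frac\lambda2\,\bigl(2-p(C')\bigr). \tag{4.2}$$
Suppose $x(C)>0$. Then $p(C')=1$, so $C'=\{a\}$ for some $a\in A$. Also $|C^*|\le2$ and $p(C^*)>\frac{3\lambda}2$. Hence $C^*$ consists of two edges, each with more than $\frac\lambda2$ passengers and thus with at least two.

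We call such an edge $a$ *bad*, and we call the two edges of $C^*$ its *rivals*. The rivals of $a$ meet $a$ and no other edge of $M'$. Let $Q$ be the set of bad edges. Each positive excess is at most $\frac\lambda2$, so
$$p(M^*)\le\frac{3\lambda}2\left(p(M')+\frac{|Q|}3\right). \tag{4.3}$$

It remains to bound $|Q|$. Let $k$ be the number of augmentations, and let $g=p(M)-p(M')\ge k$ be their total gain. Let $j$ be the first index with $w(M_j)-w(a_j)<c$. Call $a_j,\dots,a_q$ *late* and the other edges of $A$ *early*. If there is no such index, all edges of $A$ are early.

**Lemma 4.2.** *Under Assumption 4.1, the number $\ell$ of late edges is at most $2k+2$ if $\lambda=2$, and at most $k+1$ if $\lambda\ge3$.*

*Proof.* Assume $\ell\ge1$. Let $S$ consist of $a_j$ and the edges replaced before iteration $j$, so $|S|\le k+1$. Inserted edges have non-negative weight, so $w(M')-w(S)\le w(M_j)-w(a_j)<c$. By Assumption 4.1, $w(S)>\theta\,w(A)$.

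Each of the $\ell-1$ edges after $a_j$ is at least as heavy as every edge of $S$. Therefore
$$\theta\,w(A)<w(S)\le\frac{|S|}{|S|+\ell-1}\,w(A)\le\frac{k+1}{k+\ell}\,w(A).$$
This forces $w(A)>0$ and $k+\ell<(k+1)/\theta$. Substituting $\theta=\frac13$ or $\theta=\frac12$ gives the claim. ∎

**Lemma 4.3.** *Under Assumption 4.1, $|Q|\le3g$ if $k\ge1$, and $|Q|\le2$ if $k=0$.*

*Proof.* Call a rival of a bad edge $a_i$ *blocked* if it meets an edge inserted before iteration $i$. If $a_i$ is early, then every non-empty set of its unblocked rivals is an improvement. Indeed, these rivals avoid $M_i\setminus\{a_i\}$, and $w(M_i)-w(a_i)\ge c$.

Consider an augmentation of gain $\gamma$ that replaces $a$ by $\delta$. The edges of $\delta$ cover $\gamma+1+|\delta|$ vertices, of which at least $|\delta|$ lie in $a$. Rivals of other bad edges avoid $a$ and are pairwise disjoint, so this augmentation blocks at most $\gamma+1$ rivals. In total, at most $g+k$ rivals are blocked.

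If $k=0$, no rival is blocked, so an early bad edge would have been replaced. Thus every bad edge is late, and $|Q|\le2$ by Lemma 4.2.

Now let $k\ge1$. Every bad edge is early and replaced, early and not replaced, or late. We count the three kinds in this order.

*Case $\lambda=2$.* Here $g=3k$. An early bad edge that is not replaced has a blocked rival. Hence
$$|Q|\le k+(g+k)+(2k+2)=7k+2\le9k=3g.$$

*Case $\lambda\ge3$.* At most $g-1$ early bad edges are replaced. This is clear from $k\le g$ unless the first augmentation replaces such an edge. If it does, the two rivals of that edge form an improvement with at least three new passengers. The chosen improvement then also has at least three passengers, so its gain is at least $2$ and $k\le g-1$.

An early bad edge that is not replaced has both rivals blocked, so there are at most $(g+k)/2\le g$ such edges. At most $k+1\le g+1$ edges are late. Hence
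$$|Q|\le(g-1)+g+(g+1)=3g. \qquad ∎$$

Since $p(M)=p(M')+g$, inequalities (4.1) and (4.3) and Lemma 4.3 give the guarantee for LS2.

**Theorem 4.1.** *For $\lambda\ge1$ and $0\le c\le w(M')$, we have $p(M')\ge\frac1{2\lambda}\,p(M^*)$. Under Assumption 4.1, the output $M$ of LS2 satisfies*
$$p(M)\ge\frac2{3\lambda}\,p(M^*)$$
*if at least one augmentation is performed, and $p(M)\ge\frac2{3\lambda}\,p(M^*)-\frac23$ otherwise.*

### 4.3 Analysis of LS2R

By Theorem 4.1, one more passenger is enough whenever LS2 misses the ratio. We show that Step 3 finds one.

**Theorem 4.2.** *Under Assumption 4.1, and in particular whenever $\lambda\ge2$ and (1.1) holds, LS2R returns in polynomial time a feasible matching that serves at least $\frac2{3\lambda}\,p(M^*)$ passengers.*

*Proof.* By Theorem 4.1, we may assume that $k=0$ and $p(M^*)>\frac{3\lambda}2p(M')$. It suffices to show that Step 3 finds a feasible matching with more passengers than $M'$.

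The excesses have a positive sum. Since $|Q|\le2$, the positive excesses add up to at most $\lambda$. Hence every component $C$ has $x(C)>-\lambda$. By (4.2) we get $p(C')\le3$, and then $|C^*|\le4$ by Lemma 4.1. Moreover,
$$p(C^*)>\frac{3\lambda}2\,p(C')-\lambda\ge\frac\lambda2\,p(C')\ge p(C').$$
So for every component $C$, Step 3 examines $M'[C^*]=(M'\setminus C')\cup C^*$, and this matching has more passengers than $M'$.

Its weight is $w(M')+d(C)$, where $d(C)=w(C^*)-w(C')$. If some $d(C)$ is non-negative, the corresponding matching has weight at least $w(M')\ge c$. Otherwise all the $d(C)$ are negative, so each is at least their sum $w(M^*)-w(M')$. Then each $M'[C^*]$ has weight at least $w(M^*)\ge c$. In both cases Step 3 succeeds. ∎

## 5 Conclusion

The analysis of LS2 reduces to three counts: the links in a connected component, the late edges, and the blocked rivals. For $\lambda\ge2$ and targets satisfying (1.1), they give the ratio $\frac2{3\lambda}$ stated by Gu and Liang whenever LS2 changes the greedy solution. If LS2 changes nothing, the ratio can fail, and inserting at most four edges restores it.

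The proofs use only the maximality of $M'$. Step 1 may therefore be replaced by any algorithm that returns a maximal matching in $H^+$, with Assumption 4.1 stated for that matching. It would be interesting to determine the widest range of targets for which the ratio $\frac2{3\lambda}$ can be achieved in polynomial time.
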